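\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sstar}{\Sigma^\star}
\newcommand{\ltwo}{\ell^2}
\newcommand{\lrat}{\ell^2_{\mathcal R}}
\newcommand{\cV}{\mathcal V}
\newcommand{\cK}{\mathcal K}
\newcommand{\cW}{\mathcal W}
\newcommand{\sv}{\mathfrak s}
\newcommand{\eps}{\varepsilon}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\fold}{\operatorname{fold}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\nh}[2]{\|#1\|_{\mathrm H,#2}}
\newcommand{\nb}[1]{\|#1\|_{\mathrm B}}
\newcommand{\nf}[1]{\|#1\|_{\mathrm F}}
\newcommand{\nt}[1]{\|#1\|_{\mathrm{tr}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

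\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Bicriteria Approximation Scheme for Hankel-Norm Minimization\\ of Weighted Automata over Arbitrary Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of compressing a weighted finite automaton (WFA) when the error is the spectral norm of a difference of Hankel matrices. Over one letter the problem is solved by the theorem of Adamyan, Arov and Krein. Finding an algorithm for larger alphabets has been posed as an open problem. We give one that approaches the optimal error at the price of polynomially many extra states.

Given a WFA for a square-summable function, a size $k$ and an accuracy $\eps$, the algorithm returns a WFA with $O(k^5/\eps^4)$ states whose error is at most $1+\eps$ times that of the best WFA with $k$ states. The number of states does not depend on the alphabet, the size of the input, its singular values, or the lengths of the strings that carry its weight. The result holds in every Schatten--Hankel $p$-norm with $2\le p\le\infty$. The number of real arithmetic operations is polynomial in the size of the input, in $1/\eps$, and in the logarithms of two condition numbers. As a consequence, WFA can be learned from samples in these norms, with the same number of states and no realizability assumption, under any distribution of finite expected length.
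\end{abstract}

\section{Introduction}\label{sec:intro}

Approximate minimization asks for a small weighted automaton that behaves almost like a given large one. Balle, Panangaden and Precup~\cite{BPP15} based their study of this problem on the Hankel matrix $H_f(x,y)=f(xy)$ of a function $f$ on strings. They showed how to compute its singular value decomposition, and they defined the Schatten--Hankel norms $\nh{f}{p}$ as the Schatten norms of $H_f$. This paper is about competing with the optimal error
\[
\opt_{k,p}(f)=\inf\{\nh{f-g}{p} : g \text{ is computed by a WFA with at most $k$ states}\}\enspace,
\]
above all for the spectral norm $p=\infty$. Our contributions are:
\begin{itemize}
\item A method for restoring the Hankel property to certain low-rank approximations of $H_f$, with losses in rank and error that depend only on $k$.
\item An algorithm that attains $(1+\eps)\opt_{k,p}(f)$ with $O(k^5/\eps^4)$ states, for every alphabet and every $p\ge2$.
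\item A guarantee of the same kind for learning from a distribution that need not be computed by any WFA.
\end{itemize}

To state the main result, let $\sv_1\ge\dots\ge\sv_n>0$ be the singular values of $H_f$. Let $L(f)=1/(1-\rho)$, where $\rho<1$ is the spectral radius of $\sum_\sigma A_\sigma\otimes A_\sigma$ for a minimal WFA computing $f$.

\begin{theorem}\label{thm:main}
Let $2\le p\le\infty$. There is a deterministic algorithm which takes a minimal $n$-state WFA for a square-summable function $f:\sstar\to\R$, an integer $1\le k<n$, and $0<\eps\le1$, and returns a WFA with $O(k^5/\eps^4)$ states computing a function $\hat f$ with
\[
\nh{f-\hat f}{p}\le(1+\eps)\,\opt_{k,p}(f)\enspace.
\]
The implied constant is absolute. In the real arithmetic model of Section~\ref{sec:model}, the running time is polynomial in $n$, $|\Sigma|$, $1/\eps$, $\log L(f)$ and $\log(\sv_1/\sv_{k+1})$.
\end{theorem}

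For rational weights, standard bounds on roots of integer polynomials show that the two logarithms are at most polynomial in the length of the input. For $1\le p<2$ we obtain only a factor $O(k^{3/2})$, with $O(k^3\log 2k)$ states (Corollary~\ref{cor:allp}).

The algorithm of~\cite{BPP15} truncates a canonical form, the singular value automaton (SVA). Its squared $\ltwo$ error is at most $\sum_{i>k}\sv_i^2$~\cite{BPP19}. In spectral norm, however, truncation can be worse than the optimum by an arbitrary factor, even if it is allowed any fixed number of extra states (Section~\ref{sec:examples}). Over one letter, the theorem of Adamyan, Arov and Krein (AAK)~\cite{AAK} gives $\opt_{k,\infty}(f)=\sv_{k+1}$. An optimal approximant can then be computed, as shown by Glover~\cite{Glover} for linear systems and by Balle, Lacroce, Panangaden, Precup and Rabusseau~\cite{BLPPR} for WFA.

The work closest to ours is that of Lacroce, Panangaden and Rabusseau~\cite{LPR}. They reformulate the multi-letter problem in terms of Popescu's noncommutative AAK theory~\cite{Popescu}, and leave the construction of an approximant open. Theorem~\ref{thm:main} answers the bicriteria version of their question. It does not produce an optimal automaton with exactly $k$ states. We know of no earlier polynomial-time method, even for two letters, for which both the number of states and the spectral-norm approximation ratio are bounded in terms of $k$ alone. Related guarantees exist for tensor trains in Euclidean norm~\cite{MWZ,CC}; in~\cite{CC} the bond dimension is independent of the length of the chain. Those results concern a different norm, and strings of one fixed length with separate weights at each position.

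A second motivation comes from learning. The classical guarantees for spectral algorithms~\cite{HKZ} assume that the data come from an automaton of the right size, and these algorithms can behave badly when the size is too small~\cite{KRS}. Removing that assumption was a stated aim of~\cite{BPP15}. A guarantee relative to the optimum survives perturbation of the input, so Theorem~\ref{thm:main} can be applied directly to an empirical distribution (Corollary~\ref{cor:learn}).

The proof has three steps. First, a semidefinite program finds small spaces of functions, closed under quotients by letters, that nearly contain the rows and the columns of $H_f$. Its rounding uses the fixed-point method of Treil and Volberg~\cite{TV}, which also underlies~\cite{Popescu}. We use this as a tool and claim no priority for it. Second, projecting $H_f$ on these spaces gives a matrix that is not Hankel, and we repair it by averaging over the ways of splitting a string. The usual averaging projection~\cite{Peller} destroys finite rank. We use instead exponential weights that telescope exactly, and show that about $k^2$ exponentials suffice. This gives a factor $O(k)$. Third, we reduce the factor to $1+\eps$ by a Frank--Wolfe iteration~\cite{FW,Jaggi} driven by the SVA of the current residual.

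Section~\ref{sec:background} fixes notation. Sections~\ref{sec:closed}, \ref{sec:fold} and~\ref{sec:main} carry out the three steps; the proof of the rounding theorem is deferred to Appendix~\ref{app:round}. Section~\ref{sec:discuss} treats the role of singular values and the application to learning, and Section~\ref{sec:conclusion} lists open questions.

\section{Background}\label{sec:background}

\subsection{Matrices and the Model of Computation}\label{sec:model}

We write $\norm{M}$, $\nf{M}$ and $\nt{M}$ for the spectral, Frobenius and trace norms, and $\ip{M}{N}$ for the entrywise inner product. On vectors and functions, $\norm{\cdot}$ is the Euclidean norm. Symmetric matrices are ordered by $\preceq$. The letter $C$ denotes absolute constants that may change from line to line.

As in~\cite{BPP15}, we count arithmetic operations on real numbers and treat spectral and singular value decompositions as primitives of polynomial cost. We do the same for evaluating an $\ell^p$ norm and for finding the nearest point in an $\ell^p$ ball; both are elementary for $p\in\{2,\infty\}$. Semidefinite programs and fixed-point equations are solved only approximately, and we account for those errors. We do not analyze round-off.

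\subsection{Weighted Automata and Hankel Norms}

Let $\Sigma$ be a finite alphabet, $\lambda$ the empty string, and $\ltwo=\ltwo(\sstar)$. A WFA with $n$ states computes $f(x)=\alpha^\top A_x\beta$, where $\alpha,\beta\in\R^n$ and $A_x=A_{x_1}\cdots A_{x_t}$. The least possible number of states is $\rank(f)=\rank(H_f)$~\cite{BR}. Let $\lrat$ be the space of functions of finite rank in $\ltwo$. For $f\in\lrat$ the matrix $H_f$ is bounded, and its singular values and WFA for its singular vectors can be computed in polynomial time. So can inner products in $\lrat$~\cite{BPP15,BPP19}.

Put $\ell(x)=|x|+1$, the number of ways to split $x$ into a prefix and a suffix. Then
\[
\norm{f}\le\nh{f}{\infty}\le\nh fp\enspace,\qquad \nh{f}{2}^2=\sum_x\ell(x)f(x)^2\enspace.
\]
In particular, only functions $g\in\lrat$ matter in the definition of $\opt_{k,p}(f)$. Every such $g$ of rank at most $k$ satisfies $\nh{f-g}{\infty}\ge\sv_{k+1}$.

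For a matrix $M$ indexed by strings, define
\[
\fold(M)(w)=\sum_{xy=w}M(x,y)\enspace,
\]
and write $a*b=\fold(ab^\top)$. When $M$ and $H_h$ have finite Frobenius norm, regrouping and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:fold}
\ip{M}{H_h}=\ip{\fold(M)}{h}\enspace,\qquad \norm{\fold(M)/\sqrt\ell}\le\nf{M}\enspace.
\end{equation}
For $0\le z\le1$ let $D_z$ be multiplication by $z^{|x|}$, with $0^0=1$. The function $z^\ell h$ has Hankel matrix $zD_zH_hD_z$, so $\nh{z^\ell h}{p}\le\nh{h}{p}$.

\subsection{Closed Subspaces}

A finite-dimensional subspace $\cV\subset\ltwo$ is \emph{left-closed} if it contains the quotient $x\mapsto v(\sigma x)$ for all $v\in\cV$ and $\sigma\in\Sigma$. \emph{Right-closed} subspaces are defined with $x\mapsto v(x\sigma)$, and reversal of strings exchanges the two notions. Both are preserved by sums and by $D_z$. For $f\in\lrat$, the rows of $H_f$ span a left-closed subspace, the \emph{row space} of $f$, and the columns span a right-closed one.

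Let $v_1,\dots,v_n$ be an orthonormal basis of a left-closed $\cV$. There are unique $A_\sigma$ and $\beta$ with $(v_i(x))_i=A_x\beta$ for all $x$. We identify $v\in\cV$ with its coordinate vector, so that $v(x)=v^\top A_x\beta$ and the quotient of $v$ by $\sigma$ is $A_\sigma^\top v$. Thus every $v\in\cV$ has rank at most $n$. Define $\Phi(M)=\sum_\sigma A_\sigma MA_\sigma^\top$. Orthonormality gives
\begin{equation}\label{eq:phi}
\beta\beta^\top+\Phi(I)=I\enspace,\qquad v^\top\Phi^t(I)v=\sum_{|x|\ge t}v(x)^2\enspace.
\end{equation}
Since $\norm{\Phi^t(M)}\le\norm{\Phi^t(I)}\norm M\to0$, the eigenvalues $\mu_1,\dots,\mu_{n^2}$ of $\Phi$ lie in the open unit disc. We call the numbers $T_i=1/(1-|\mu_i|)$ the \emph{time scales} of $\cV$, and write $L(\cV)$ for the largest. The time scales of a right-closed subspace are those of its reversal.

The quantity $L(f)$ of the introduction is $L(\cV)$ for the row space of $f$. That space is spanned by finitely many iterated quotients of $f$, so \eqref{eq:phi} shows that
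\[
1-1/L(f)=\limsup_t\Big(\sum_{|x|=t}f(x)^2\Big)^{1/t}\enspace.
\]
Hence $L$ does not increase under quotients or reversal, both $L(a+b)$ and $L(a*b)$ are at most $\max\{L(a),L(b)\}$, and $L(D_za)\le1/(1-z)$.

A matrix has \emph{width} at most $m$ if its rows lie in a left-closed subspace and its columns in a right-closed subspace, each of dimension at most $m$. Such a matrix has the form $M(x,y)=\alpha^\top A_xNB_y\beta$. Then $\fold(M)$ is computed by the WFA with initial, transition and final weights
\begin{equation}\label{eq:cascade}
\begin{bmatrix}\alpha\\0\end{bmatrix}\enspace,\qquad
\begin{bmatrix}A_\sigma&NB_\sigma\\0&B_\sigma\end{bmatrix}\enspace,\qquad
\begin{bmatrix}N\beta\\\beta\end{bmatrix}\enspace,
\end{equation}
so it has rank at most $2m$.

\section{Finding Small Closed Subspaces}\label{sec:closed}

We need two facts about closed subspaces. The first says that their elements have most of their mass on strings whose lengths are near the time scales. The second is a convex relaxation of the set of closed subspaces of a given dimension.

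\subsection{Time Scales}

\begin{lemma}\label{lem:scales}
Let $\cV$ be left- or right-closed, with time scales $T_i$. For $v\in\cV$ and $0\le z<1$,
\[
\nh{D_zv}{2}^2\le2\norm v^2\sum_i\min\Big\{T_i,\ \frac1{(1-z)^2T_i}\Big\}\enspace.
\]
\end{lemma}
\begin{proof}
By reversal we may assume that $\cV$ is left-closed. The sequence
\[
m(t)=\sum_{|x|=t}v(x)^2=v^\top\Phi^t(\beta\beta^\top)v
\]
satisfies the recurrence given by the characteristic polynomial of $\Phi$. Identify $\ltwo(\mathbb N)$ with the Hardy space $H^2$, and let $b=\prod_ib_i$ be the Blaschke product with zeros $\mu_i$. The recurrence says that the symmetric matrix $\Gamma=(m(s+t))_{s,t\ge0}$ has its range in $(bH^2)^\perp$. Its row sums are at most $\norm v^2$, so $\norm\Gamma\le\norm v^2$.

Let $y=z^2$ and $u=(y^t)_{t\ge0}$. Then $\nh{D_zv}{2}^2=u^\top\Gamma u$. The vector $u$ is the reproducing kernel at $y$, so its projection on $(bH^2)^\perp$ has squared norm
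\[
\frac{1-|b(y)|^2}{1-y^2}\le\sum_i\frac{1-|b_i(y)|^2}{1-y^2}=\sum_i\frac{1-|\mu_i|^2}{|1-\bar\mu_iy|^2}\enspace.
\]
Finally, $1-|\mu_i|^2\le2/T_i$ and $|1-\bar\mu_iy|\ge\max\{1/T_i,1-z\}$.
\end{proof}

Let $\cV$ be left-closed of dimension $n$, and put $G=\sum_{t\ge0}\Phi^t(I)$. By \eqref{eq:phi}, $v^\top Gv=\nh v2^2$. Letting $z\to1$ in the lemma gives
\begin{equation}\label{eq:Lambda}
I\preceq G\preceq\Lambda I\enspace,\qquad G-\Phi(G)=I\enspace,\qquad\text{where }\Lambda=2n^2L(\cV)\enspace.
\end{equation}

\subsection{Relaxation and Rounding}

For $\cV$ as above and $k\ge1$, let
\[
\cW_k=\{W=W^\top:\ \Phi(W)\preceq W,\ \ 0\preceq W\preceq I,\ \ \tr(I-W)\le k\}\enspace.
\]

\begin{lemma}\label{lem:relax}
Let $\cK\subset\ltwo$ be left-closed of dimension at most $k$. The matrix of the quadratic form $v\mapsto\dist(v,\cK)^2$ on $\cV$ belongs to $\cW_k$.
\end{lemma}
\begin{proof}
Call the matrix $W$. Then $I-W$ is the compression to $\cV$ of an orthogonal projection of rank at most $k$, which gives the last two conditions. Let $u\in\cK$ be nearest to $v$, and group the nonempty strings in $\norm{v-u}^2$ by their first letter. The quotients of $u$ lie in $\cK$, so
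$\norm{v-u}^2\ge\sum_\sigma\dist(A_\sigma^\top v,\cK)^2=v^\top\Phi(W)v$.
\end{proof}

By \eqref{eq:phi} and \eqref{eq:Lambda}, $\cW_k$ contains every symmetric matrix within spectral distance $1/(4n\Lambda)$ of $(1-1/n)I+G/(2n\Lambda)$. The ellipsoid method~\cite{BN} therefore minimizes a linear function, or the largest eigenvalue of a linear matrix function, over $\cW_k$. It returns a feasible point that is optimal up to $\xi$ times the range of the objective, in time polynomial in $n$, $|\Sigma|$ and $\log(\Lambda/\xi)$.

The next result converts a matrix back into a subspace. The subspace need not lie in $\cV$.

\begin{theorem}\label{thm:round}
Let $0\preceq W\preceq2I$ satisfy $\Phi(W)\preceq W$, and let $K$ be the number of eigenvalues of $W$ smaller than $1$. For $0<\xi\le1$ one can compute a left-closed subspace $\cK\subset\ltwo$ of dimension at most $K$ such that
\[
\dist(v,\cK)^2\le v^\top Wv+\xi\norm v^2\qquad\text{for all }v\in\cV\enspace.
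\]
The running time is polynomial in $n$, $|\Sigma|$ and $\log(\Lambda/\xi)$.
\end{theorem}

The proof is in Appendix~\ref{app:round}. We first apply the theorem to the rows and columns of $H_f$. From here to the end of Section~\ref{sec:main}, we fix $f$, $n$, $k$ and $\eps$ as in Theorem~\ref{thm:main}, and call any $g\in\lrat$ of rank at most $k$ a \emph{competitor}.

\begin{lemma}\label{lem:twosided}
One can compute a matrix $X$ of width at most $2k$ such that, for every competitor $g$, the matrix $E=X-H_g$ has width at most $3k$ and $\nt E\le15k\,\nh{f-g}{\infty}$.
\end{lemma}
\begin{proof}
Write $H_f=USV^\top$ with $S=\diag(\sv_i)$, and use the columns of $V$ as the basis of the row space $\cV$. Find $W\in\cW_k$ minimizing $\norm{SWS}$ up to an additive error $\sv_{k+1}^2/2$.

Let $g$ be a competitor, $e=\nh{f-g}{\infty}\ge\sv_{k+1}$, and $P_g$ the projection on the row space of $g$. The matrix $W_g$ that Lemma~\ref{lem:relax} assigns to this space satisfies
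\[
\norm{SW_gS}=\norm{H_f(I-P_g)}^2=\norm{(H_f-H_g)(I-P_g)}^2\le e^2\enspace.
\]
Hence $\norm{SWS}\le3e^2/2$. The trace constraint shows that $2W$ has at most $2k$ eigenvalues below $1$. Apply Theorem~\ref{thm:round} to $2W$ with $\xi=\sv_{k+1}^2/\sv_1^2$, and let $P$ be the projection on the resulting subspace. Then
\[
\norm{H_f(I-P)}^2\le\norm{S(2W+\xi I)S}\le4e^2\enspace.
\]
The same construction for the reversal of $f$ gives a projection $P'$ on a right-closed subspace of dimension at most $2k$, with $\norm{(I-P')H_f}\le2e$. Put $X=P'H_fP$. Then $\norm{H_f-X}\le4e$ and $\norm E\le5e$. The width of $E$, and hence its rank, is at most $3k$.
\end{proof}

\section{Restoring the Hankel Property}\label{sec:fold}

The matrix $X$ proposes $\ell(w)$ different values for each string $w$. Their mean $\fold(X)/\ell$ is an accurate approximation, but in general it has infinite rank. This section constructs a weighted mean of small rank.

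\subsection{A Dyadic Norm}

Say that $x$ lies in \emph{block} $l$ if $2^l\le\ell(x)<2^{l+1}$. Let $h^{(l)}$ be the restriction of $h$ to block $l$, and define
\[
\nb h=\sum_{l\ge0}2^{l/2}\norm{h^{(l)}}\enspace.
\]
This is a Besov-type norm. Over one letter the following estimates are classical; see~\cite{Peller} for the relation between Besov spaces and Hankel matrices.

\begin{lemma}\label{lem:besov}
For functions $a$, $b$ and $h$ on $\sstar$,
\[
\nh h2\le\sqrt2\,\nb h\enspace,\qquad \nb h\le6\,\nh h1\enspace,\qquad \nb{a*b}\le\sqrt3\,\nb a\nb b\enspace.
\]
In particular, if $\rank(h)\le m$, then $\nh h1\le\sqrt{2m}\,\nb h$ and $\nb h\le6\sqrt m\,\nh h2$.
\end{lemma}
\begin{proof}
The first inequality is immediate. For the second, let $H^{i,j}$ be the submatrix of $H_h$ with rows in block $i$ and columns in block $j$. A string in block $l\ge2$ has $2^{l-2}$ prefixes in block $l-2$, and the corresponding suffixes lie in blocks $l-1$ and $l$. Therefore
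\[
2^{(l-2)/2}\norm{h^{(l)}}\le\nf{H^{l-2,l-1}}+\nf{H^{l-2,l}}\enspace.
\]
The trace norms of submatrices with disjoint rows and disjoint columns add up to at most $\nt{H_h}$. So the blocks $l\ge2$ contribute at most $4\nh h1$ to $\nb h$. The first two blocks contribute at most $\sqrt3\norm h$.

For the third inequality, suppose $i\le j$; the other case is symmetric. A string has at most $2^i$ prefixes in block $i$, so $\norm{a^{(i)}*b^{(j)}}\le2^{i/2}\norm{a^{(i)}}\norm{b^{(j)}}$. This function is supported on blocks $j$ and $j+1$, so its dyadic norm is at most $\sqrt3\cdot2^{j/2}$ times its Euclidean norm. Sum over $i$ and $j$. The last assertion follows from $\nh h1\le\sqrt m\,\nh h2$.
\end{proof}

\subsection{Telescoping Averages}

Let $z_{-1}=0$ and $z_j=2^{-2^{-j}}$ for $j\ge0$, and abbreviate $D_j=D_{z_j}$. For $j\ge0$ we have $z_j=z_{j+1}^2$, $2^{-j-1}\le1-z_j\le2^{-j}$, and $z_j-z_{j-1}\le2^{-j}$. For $-1\le i<j$ define
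\[
c_{i,j}(M)=(z_j-z_i)\,\fold(D_jMD_i)\enspace.
\]
If $M$ has width at most $m$, then $c_{i,j}(M)$ has rank at most $2m$ by \eqref{eq:cascade}. On a Hankel matrix, summing a geometric progression gives
\begin{equation}\label{eq:telescope}
c_{i,j}(H_g)=(z_j^\ell-z_i^\ell)\,g\enspace.
\end{equation}
Thus every chain $-1=j_0<\dots<j_m=J$ gives the same function $\sum_tc_{j_{t-1},j_t}(H_g)=z_J^\ell g$. Chains differ in how they treat the error $E$. The finest chain treats it well.

\begin{lemma}\label{lem:fine}
Every bounded matrix $E$ of finite rank satisfies $\sum_{j\ge0}\nb{c_{j-1,j}(E)}\le85\,\nt E$.
\end{lemma}
\begin{proof}
By the singular value decomposition we may assume $E=ab^\top$ with $\norm a=\norm b=1$. Lemma~\ref{lem:besov} bounds the sum by $\sqrt3\sum_j2^{-j}\nb{D_ja}\nb{D_jb}$. On block $l$ we have $z_j^{|x|}\le2\cdot2^{-2^{l-j}}$, so
\[
2^{-j/2}\nb{D_ja}\le\sum_l\omega(l-j)\norm{a^{(l)}}\enspace,\qquad \omega(i)=2^{1+i/2-2^i}\enspace.
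\]
Since $\sum_{i\in\mathbb Z}\omega(i)\le7$, Young's inequality shows that this sequence in $j$ has Euclidean norm at most $7$. The same holds for $b$, and $49\sqrt3<85$.
\end{proof}

The finest chain needs a number of states proportional to $J$, which is not bounded in terms of $k$. To shorten it, define the cost of a jump from $i$ to $j$ by
\[
\operatorname{cost}_M(i,j)=\Big\|c_{i,j}(M)-\sum_{i<l\le j}c_{l-1,l}(M)\Big\|_{\mathrm H,1}\enspace.
\]
By \eqref{eq:telescope}, subtracting $H_g$ from $M$ does not change these costs. We can therefore compute the costs of the unknown matrix $E$ from the known matrix $X$.

\begin{lemma}\label{lem:chain}
Let $E$ have width at most $3k$, let $J\ge0$, and let $0<\eta\le1$. There is a chain from $-1$ to $J$ with at most $Ck^2\log(2k/\eta)$ jumps and total cost at most $\eta\nt E$.
\end{lemma}
\begin{proof}
The two closed subspaces containing the rows and columns of $E$ have at most $18k^2$ time scales in total. Let $\mathcal T$ consist of $-1$, $J$, and those integers $\lfloor\log_2T_i\rfloor$ that are at most $J$. For $-1\le j\le J$, let $\delta(j)$ be the distance from $j$ to $\mathcal T$. Every time scale, including those left out, satisfies $|j-\lfloor\log_2T_i\rfloor|\ge\delta(j)$.

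Let $a$ be a unit vector in either subspace, and let $0\le j\le J$. Each minimum in Lemma~\ref{lem:scales} is at most $4\cdot2^{j-\delta(j)}$ when $z=z_j$. Since $D_ja$ has rank at most $3k$, Lemma~\ref{lem:besov} gives
\[
\nb{D_ja}\le Ck^{3/2}\,2^{(j-\delta(j))/2}\enspace.
\]
Apply this to the singular vectors of $E$. Using $z_j-z_i\le2^{-i}$, $\rank(c_{i,j}(E))\le6k$, and Lemma~\ref{lem:besov} again, we obtain
\begin{equation}\label{eq:jump}
\nh{c_{i,j}(E)}1\le Ck^{7/2}\,2^{(j-i-\delta(i)-\delta(j))/2}\,\nt E\qquad(0\le i<j\le J)\enspace.
\end{equation}

Fix an integer $w\ge1$. Let the chain visit every $j$ with $\delta(j)\le w$. Let it also visit the floor and the ceiling of the midpoint of any two consecutive elements of $\mathcal T$. It has at most $(18k^2+2)(2w+3)$ points.

Jumps of length one cost nothing. A longer jump $(i,j)$ lies in one half of a gap of $\mathcal T$, and each half contains at most one such jump. On $[i,j]$ the function $\delta$ is at least $w$, so $i\ge0$, and it has constant slope $1$ or $-1$. Hence, for any $i\le i'<j'\le j$, the exponent in \eqref{eq:jump} equals $-\min\{\delta(i'),\delta(j')\}$. Applying this to the jump and to its unit steps, and summing a geometric series, we get $\operatorname{cost}_E(i,j)\le Ck^{7/2}2^{-w}\nt E$.

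The total cost is therefore at most $Ck^{11/2}2^{-w}\nt E$. This is at most $\eta\nt E$ for some $w\le C\log(2k/\eta)$.
\end{proof}

\subsection{A First Approximation}

Algorithm~\ref{alg:coarse} combines these constructions. In it, $m=O(k^2\log(2k/\eps))$ is the bound on the number of jumps that Lemma~\ref{lem:chain} gives for $\eta=\eps/(30k)$. The chain is found by dynamic programming.

\begin{algorithm}
\DontPrintSemicolon
\caption{\FuncSty{CoarseApproximation}}\label{alg:coarse}
\KwIn{A minimal WFA for $f$, a size $k$, an accuracy $\eps$}
\KwOut{A WFA for a function $f_0$}
Compute the matrix $X$ of Lemma~\ref{lem:twosided}\;
Find the least $J\ge0$ with $\nh{f-z_J^\ell f}{1}\le\eps\sv_{k+1}/2$\;
Find a chain $(j_t)$ from $-1$ to $J$ with at most $m$ jumps minimizing $\sum_t\operatorname{cost}_X(j_{t-1},j_t)$\;
\KwRet{$f_0=\sum_tc_{j_{t-1},j_t}(X)$}\;
\end{algorithm}

The next theorem says that $f_0$ can be made nearly optimal by adding low-rank corrections of small total dyadic norm. There may be many corrections, and the algorithm does not know them.

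\begin{theorem}\label{thm:coarse}
The function $f_0$ has rank $O(k^3\log(2k/\eps))$. Let $Q=1275k$. For every competitor $g$ there are $d_0,\dots,d_J\in\lrat$, each of rank at most $6k$, such that for all $1\le p\le\infty$,
\[
\sum_j\nb{d_j}\le Q\,\nh{f-g}{\infty}\enspace,\qquad
\Big\|f-f_0-\sum_jd_j\Big\|_{\mathrm H,p}\le(1+\eps)\nh{f-g}{p}\enspace.
\]
\end{theorem}
\begin{proof}
Each jump contributes at most $4k$ states. Let $e=\nh{f-g}{\infty}$, $E=X-H_g$, and $d_j=-c_{j-1,j}(E)$. The rank of $d_j$ is at most $6k$, and the first inequality follows from Lemmas~\ref{lem:twosided} and~\ref{lem:fine}.

Put $\bar f=\sum_{j=0}^Jc_{j-1,j}(X)$. The costs for $X$ and $E$ agree, so Lemma~\ref{lem:chain} gives $\nh{\bar f-f_0}{1}\le\eps e/2$. By \eqref{eq:telescope}, $\bar f+\sum_jd_j=z_J^\ell g$. Hence
\[
f-f_0-\sum_jd_j=(f-z_J^\ell f)+z_J^\ell(f-g)+(\bar f-f_0)\enspace.
\]
The three terms have norms at most $\eps e/2$, $\nh{f-g}{p}$ and $\eps e/2$.
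\end{proof}

\begin{corollary}\label{cor:allp}
With $\eps=1$, Algorithm~\ref{alg:coarse} returns a WFA with $O(k^3\log2k)$ states. Its error $\nh{f-f_0}{p}$ is at most $Ck\opt_{k,p}(f)$ for all $p\ge2$, and at most $Ck^{3/2}\opt_{k,p}(f)$ for all $p\ge1$.
\end{corollary}
\begin{proof}
Lemma~\ref{lem:besov} gives $\nh{d_j}{2}\le\sqrt2\,\nb{d_j}$ and $\nh{d_j}{1}\le\sqrt{12k}\,\nb{d_j}$.
\end{proof}

\section{Approximate Minimization in Hankel Norm}\label{sec:main}

We now look for a substitute for the unknown corrections $d_j$. Each step adds a function that correlates with the current error about as well as any of them.

\subsection{Finding a Correlated Function}

\begin{lemma}\label{lem:oracle}
Let $r\in\lrat$ satisfy $\norm{r/\sqrt\ell}\le1$, and let $0<\gamma\le1$. One can compute a function $h=\FuncSty{Correlate}(r,\gamma)$ of rank $O(k/\gamma^2)$ such that $\nh h2\le1$, $\ip rh\ge0$, and
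\begin{equation}\label{eq:oracle}
\ip rd\le\big(9\ip rh+\gamma\big)\nb d\qquad\text{for all $d\in\lrat$ of rank at most $6k$.}
\end{equation}
The running time is polynomial in $\rank(r)$, $k$, $|\Sigma|$, $1/\gamma$ and $\log L(r)$. If $r\ne0$, then $L(h)\le C\rank(r)^2L(r)/\gamma^2$.
\end{lemma}
\begin{proof}
If $r=0$, return $0$. Otherwise let $J'\ge0$ be least with $2^{(1-J')/2}\norm r\le\gamma/2$. Put $\psi_0=1$ and $\psi_j=1-z_j^\ell$ for $j\ge1$, so that $z_{J'}^\ell=\sum_{j=0}^{J'}z_j^\ell\psi_j$. With $r_j=2^{-j/2}z_j^\ell r$ we have
\begin{equation}\label{eq:split}
\ip rd=\ip{r}{(1-z_{J'}^\ell)d}+\sum_{j=0}^{J'}2^{j/2}\ip{r_j}{\psi_jd}\enspace.
\end{equation}
The first term is at most $\gamma\nb d/2$, because $1-z_{J'}^\ell\le(2^{-J'}\ell)^{1/2}$. On block $l$ we have $\psi_j\le\min\{1,2^{l+1-j}\}$, and summing two geometric series gives
\begin{equation}\label{eq:nine}
\sum_j2^{j/2}\norm{\psi_jd}\le9\,\nb d\enspace.
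\end{equation}
Also $2^{-j}\ell z_j^{2\ell}\le1$, so $\norm{r_j}\le1$.

Let $\tau=(\gamma/36)^2$. For each $j$, work in the row space of $r_j$, and let $\nu_j$ be the maximum of $r_j^\top(I-W)r_j$ over $\cW_{12k}$. The function $\psi_jd$ lies in its own row space, which has dimension at most $12k$. Lemma~\ref{lem:relax} therefore gives
\[
\ip{r_j}{\psi_jd}\le\sqrt{\nu_j}\,\norm{\psi_jd}\enspace.
\]
Find $W\in\cW_{12k}$ with value at least $\nu_j-\tau$. The matrix $(1+\tau)W$ has at most $24k/\tau$ eigenvalues below $1$. Round it by Theorem~\ref{thm:round} with $\xi=\tau$, and let $q_j$ be the projection of $r_j$ on the resulting subspace. Then
\[
\norm{q_j}^2\ge\norm{r_j}^2-(1+\tau)r_j^\top Wr_j-\tau\ge\nu_j-3\tau\enspace,
\]
so $\sqrt{\nu_j}\le\norm{q_j}+\gamma/18$.

Choose $j$ with $\norm{q_j}$ largest, and return $h=2^{-j/2}z_j^\ell q_j/\norm{q_j}$, or $h=0$ if $q_j=0$. This function has rank at most $24k/\tau$, and it satisfies $\nh h2\le1$ and $\ip rh=\norm{q_j}$. Now \eqref{eq:split} and \eqref{eq:nine} give \eqref{eq:oracle}.

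Finally, $\norm r^2\le\norm{r/\sqrt\ell}\,\nh r2\le\sqrt\Lambda\,\norm r$ by \eqref{eq:Lambda}, with $\Lambda=2\rank(r)^2L(r)$. Hence $2^{J'}\le C\Lambda/\gamma^2$. The remaining claims follow from $L(r_j)\le L(r)$ and $L(h)\le2^{J'+1}$.
\end{proof}

\subsection{The Algorithm}

Fix $p\ge2$. For $\theta>0$, let $\mathcal B_\theta$ be the set of matrices with finite Frobenius norm and Schatten $p$-norm at most $\theta$. Its elements are not required to be Hankel. It is convex and closed in Frobenius norm.

The point $Y\in\mathcal B_\theta$ nearest to a finite-rank matrix $M$ is obtained by keeping the singular vectors of $M$ and projecting its singular values on the $\ell^p$ ball of radius $\theta$. This follows from von Neumann's trace inequality. For $p=\infty$ it amounts to clipping the singular values at $\theta$. We call $M-Y$ the \emph{excess} of $M$ over $\theta$. The excess of $H_h$ has width at most $\rank(h)$ and can be read off from the SVA of $h$.

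\begin{algorithm}
\DontPrintSemicolon
\caption{\FuncSty{HankelApproximation}}\label{alg:main}
\KwIn{A minimal WFA for $f$, a size $k$, an accuracy $\eps$}
\KwOut{A WFA for a function $\hat f$}
Let $f_0=\FuncSty{CoarseApproximation}(f,k,\eps)$, $Q=1275k$, and $\gamma=\eps/(2Q)$\;
\ForEach{$\theta=(1+\eps)^i\sv_{k+1}\le8\nh fp$, with $i=0,1,\dots$}{
 Let $y_0=0$\;
 \For{$t=0,1,\dots,\lceil(36Q/\eps)^2\rceil$}{
  Let $R_t$ be the excess of $H_{f-f_0-y_t}$ over $\theta$, and $\Delta_t=\nf{R_t}$\;
  \lIf{$\Delta_t\le\eps\theta$}{\KwRet{$\hat f=f_0+y_t$}}
  Let $h_t=\FuncSty{Correlate}(\fold(R_t)/\Delta_t,\gamma)$\;
  Let $y_{t+1}=(1-\eta_t)y_t+\eta_t\cdot9Q\theta h_t$, where $\eta_t=2/(t+2)$\;
 }
}
\end{algorithm}

The calls to \FuncSty{Correlate} in Algorithm~\ref{alg:main} are legitimate by \eqref{eq:fold}.

\begin{theorem}\label{thm:correct}
Algorithm~\ref{alg:main} returns a WFA with $O(k^5/\eps^4)$ states, and $\nh{f-\hat f}{p}\le(1+\eps)^4\opt_{k,p}(f)$.
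\end{theorem}
\begin{proof}
The output is the sum of $f_0$ and of $O(k^2/\eps^2)$ functions of rank $O(k^3/\eps^2)$. If the algorithm returns at level $\theta$, then, because $p\ge2$,
\[
\nh{f-\hat f}{p}\le\theta+\nf{R_t}\le(1+\eps)\theta\enspace.
\]
Write $\opt=\opt_{k,p}(f)$. Since $\sv_{k+1}\le\opt\le\nh fp$, some level satisfies $(1+\eps)^2\opt\le\theta\le(1+\eps)^3\opt$. The levels are tried in increasing order, so it suffices to show that the algorithm returns at this level if it reaches it.

Take a competitor $g$ with $\nh{f-g}{p}\le(1+\eps)\opt$, and let $d=\sum_jd_j$ be given by Theorem~\ref{thm:coarse}. Then
\[
H_{f-f_0-d}\in\mathcal B_\theta\enspace,\qquad\sum_j\nb{d_j}\le Q\theta\enspace.
\]
Suppose that $\Delta_t>\eps\theta$. Let $Y_t=H_{f-f_0-y_t}-R_t$ and $u_t=9Q\theta h_t$. As $Y_t$ is a nearest point in a convex set, $\ip{R_t}{H_{f-f_0-d}-Y_t}\le0$. Equivalently,
\[
\ip{R_t}{H_{d-y_t}}\ge\Delta_t^2\enspace.
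\]
Summing \eqref{eq:oracle} over the $d_j$ and using \eqref{eq:fold} gives
\[
\ip{R_t}{H_d}\le\ip{R_t}{H_{u_t}}+\gamma Q\theta\Delta_t\le\ip{R_t}{H_{u_t}}+\Delta_t^2/2\enspace.
\]
Hence $\ip{R_t}{H_{u_t-y_t}}\ge\Delta_t^2/2$.

The function $y_t$ is a convex combination of $0$ and the earlier $u_s$, so $\nh{u_t-y_t}{2}\le18Q\theta$. Comparing the next residual with the point $Y_t\in\mathcal B_\theta$, we obtain
\[
\Delta_{t+1}^2\le\nf{R_t-\eta_tH_{u_t-y_t}}^2\le(1-\eta_t)\Delta_t^2+\eta_t^2(18Q\theta)^2\enspace.
\]
Since $\eta_0=1$, induction gives $\Delta_t^2\le(36Q\theta)^2/(t+2)$ for every $t\ge1$ that is reached. This is at most $(\eps\theta)^2$ by the last iteration.
\end{proof}

\subsection{Computational Complexity}

Lemma~\ref{lem:twosided} uses two semidefinite programs and two roundings, each with accuracy of order $\sv_{k+1}^2/\sv_1^2$. To bound $J$, write
\[
H_f-zD_zH_fD_z=(1-z)H_f+z(I-D_z)H_f+zD_zH_f(I-D_z)\enspace.
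\]
By \eqref{eq:Lambda} and its reversal, every singular vector $v$ of $H_f$ satisfies $\norm{(I-D_z)v}^2\le(1-z)\nh v2^2\le(1-z)\Lambda$, with $\Lambda=2n^2L(f)$. Therefore
\[
\nh{f-z^\ell f}{1}\le3n\sv_1\sqrt{(1-z)\Lambda}\enspace,\qquad
J=O\Big(\log\frac{nL(f)\,\sv_1}{\eps\,\sv_{k+1}}\Big)\enspace.
\]
There are $O((J+1)^2)$ jump costs, each obtained from the SVA of a WFA with $O(k(J+1))$ states. Also $L(f_0)\le2^{J+1}$.

Algorithm~\ref{alg:main} tries $O(\eps^{-1}\log(n\sv_1/\sv_{k+1}))$ levels, with $O(k^2/\eps^2)$ iterations each. All automata in the loop have $O(n+k^5/\eps^4)$ states. The function $\fold(R_t)$ is a linear combination of products $a*b$ of columns and rows of the residual, so $L(\fold(R_t))\le L(f-f_0-y_t)$. By Lemma~\ref{lem:oracle}, the largest value of $\log L$ seen so far grows by $O(\log(n/\eps))$ per iteration. Every call therefore takes polynomial time.

Running the algorithm with $\eps/15$ in place of $\eps$ proves Theorem~\ref{thm:main}.

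\section{Technical Discussions}\label{sec:discuss}

We discuss two points: why singular values provide neither the benchmark nor the algorithm, and what the result implies for learning.

\subsection{Singular Values and Truncation}\label{sec:examples}

An elementary example explains why Theorem~\ref{thm:main} refers to $\opt_{k,\infty}$ rather than to $\sv_{k+1}$. Let $\Sigma$ have $m$ letters, and let $f$ be the indicator function of $\{\sigma\sigma:\sigma\in\Sigma\}$. Its singular values are $\sqrt m$, twice, and $1$, with multiplicity $m$. If $g$ has rank $k$, with $2\le k<m$, then the matrix $(g(\sigma\sigma'))$ has rank at most $k$. Hence $\nh{f-g}{\infty}\ge\norm{f-g}\ge\sqrt{m-k}$, although $\sv_{k+1}=1$.

Truncation fails because a state with a small singular value may be the only way to reach a state with a large one. Fix $K\ge1$ and $0<z<1$. Over the letters $a,b,c,d$, let $f$ vanish except for
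\[
f(bba^tc)=\sqrt{1-z^2}\,z^t\quad(t\ge0)\enspace,\qquad f(d^{K+1})=2\enspace.
\]
Dropping the last value leaves a function of rank $4$, so $\opt_{4,\infty}(f)\le2$.

Each of the rows $b,d,d^2,\dots,d^K$ of $H_f$ has support disjoint from all other rows. Row $b$ gives the singular value $1$, and the others give the value $2$. So truncating the SVA to $K$ states keeps only a subspace of the row space orthogonal to row $b$. The quotient by $b$ maps that subspace into the line spanned by row $b$. Thus the truncated transition matrix for $b$ is zero, and the truncated function vanishes on every string containing $b$. The submatrix with rows $bba^s$ and columns $a^tc$ now shows that its spectral error is at least $(1-z^2)^{-1/2}$. This tends to infinity as $z\to1$.

\subsection{Learning without Realizability}

The definition of $\opt_{k,p}(f)$ makes sense whenever $H_f$ has finite Frobenius norm and $p\ge2$. This includes every probability distribution of finite expected length.

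\begin{corollary}\label{cor:learn}
Let $f$ be a probability distribution on $\sstar$ with $\bar\ell=\sum_x\ell(x)f(x)<\infty$. Let $2\le p\le\infty$, $k\ge1$ and $0<\eps\le1$. From $m$ independent samples one can compute a WFA with $O(k^5/\eps^4)$ states whose function satisfies
\[
\mathbb E\,\nh{f-\hat f}{p}\le(1+\eps)\opt_{k,p}(f)+3\sqrt{\bar\ell/m}\enspace.
\]
The number of arithmetic operations is polynomial in $m$, the total length of the sample, $|\Sigma|$ and $1/\eps$.
\end{corollary}
\begin{proof}
The empirical distribution $\tilde f$ is computed by a prefix-tree automaton, which we minimize. If its rank $n$ is at most $k$, return it. Otherwise apply Theorem~\ref{thm:main}. With $\zeta=\nh{f-\tilde f}{2}$, the error is at most $\zeta+(1+\eps)(\opt_{k,p}(f)+\zeta)$, and
\[
\mathbb E\,\zeta^2=\frac1m\sum_x\ell(x)f(x)(1-f(x))\le\frac{\bar\ell}m\enspace.
\]
For the running time, note that $L(\tilde f)=1$. The matrix $mH_{\tilde f}$ has integer entries, so the product of its nonzero singular values is at least $1$. Hence $\log(\sv_1/\sv_n)\le n\log\norm{mH_{\tilde f}}$, which is polynomial in the size of the sample.
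\end{proof}

The function $\hat f$ need not be a probability distribution.

\section{Conclusions and Future Work}\label{sec:conclusion}

Over any alphabet, the optimal $k$-state error in a Schatten--Hankel norm with $p\ge2$ can be approached efficiently, using a number of states polynomial in $k$ and $1/\eps$. The SVA remains the basic computational tool. Here it is applied to successive residuals, while the states of the approximant come from closed subspaces.

The bound $O(k^5/\eps^4)$ gives a compression only when $n$ is much larger than $k$, and we have no reason to think that its exponents are optimal. We do not know whether $O(k)$ states suffice for a constant factor in spectral norm. For $p<2$ we do not know whether a factor $1+\eps$ is attainable. Our argument stops there because a small excess in Frobenius norm need not be small in trace norm. It would also be useful to find a version of Corollary~\ref{cor:learn} whose output is a probability distribution.

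\appendix

\section{Proof of Theorem~\ref{thm:round}}\label{app:round}

As in~\cite{TV,Popescu}, the subspace comes from a fixed point in a ball of contractions. We define the map, compute an approximate fixed point, and convert it into an automaton. If $K=0$ take $\cK=\{0\}$, and if $K=n$ take $\cK=\cV$. Assume from now on that $0<K<n$.

\paragraph{The map.}
By the spectral theorem, $I-W=YY^\top-ZZ^\top$ with $Y\in\R^{n\times K}$, $Z\in\R^{n\times(n-K)}$, and $\norm Y,\norm Z\le1$. For a matrix $M$ with $n$ rows, let $\mathbf AM$ be the block row $[A_\sigma M]_{\sigma\in\Sigma}$. The hypothesis $\Phi(W)\preceq W$ and \eqref{eq:phi} give
\[
YY^\top+\Phi(ZZ^\top)\preceq\Phi(YY^\top)+\beta\beta^\top+ZZ^\top\enspace.
\]
Whenever $MM^\top\preceq NN^\top$, we have $M=NU$ for the contraction $U=N^+M$. Apply this to $M=[Y,\mathbf AZ]$ and $N=[\mathbf AY,\beta,Z]$. In block form,
\begin{equation}\label{eq:U}
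Y=[\mathbf AY,\beta]\,U_{11}+ZU_{21}\enspace,\qquad
\mathbf AZ=[\mathbf AY,\beta]\,U_{12}+ZU_{22}\enspace.
\end{equation}

Let $\mathbb B$ be the open unit ball of complex $(n-K)\times K$ matrices in spectral norm. For $\Theta\in\mathbb B$, let $\hat\Theta$ be $\diag(\Theta,\dots,\Theta)$, with $|\Sigma|$ blocks, followed by one zero column. Define the holomorphic maps
\[
\Omega(\Theta)=(I-U_{12}\hat\Theta)^{-1}U_{11}\enspace,\qquad
F(\Theta)=U_{21}+U_{22}\hat\Theta\,\Omega(\Theta)\enspace.
\]
They satisfy $U\left[\begin{smallmatrix}I\\\hat\Theta\Omega\end{smallmatrix}\right]=\left[\begin{smallmatrix}\Omega\\F\end{smallmatrix}\right]$. Since $U$ is a contraction,
\begin{equation}\label{eq:contract}
\Omega^*(I-\hat\Theta^*\hat\Theta)\,\Omega\preceq I-F^*F\enspace.
\end{equation}
In particular, $\norm F\le1$ on $\mathbb B$. The same identity and \eqref{eq:U} give $Y+(\mathbf AZ)\hat\Theta\Omega=[\mathbf AY,\beta]\,\Omega+ZF$, that is,
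\begin{equation}\label{eq:intertwine}
Y-ZF=[\mathbf A(Y-Z\Theta),\beta]\,\Omega\enspace.
\end{equation}

\paragraph{An approximate fixed point.}
Iterating $F$ could be too slow, so we use analytic continuation.

\begin{lemma}\label{lem:fixed}
Let $\delta=2^{-m}$ with $m\ge2$. A real $\Theta\in\mathbb B$ with $\norm{\Theta-(1-\delta)F(\Theta)}\le\delta^2$ can be computed in time polynomial in $n$, $|\Sigma|$ and $m$.
\end{lemma}
\begin{proof}
The Earle--Hamilton theorem~\cite{EH} states that a holomorphic map of $\mathbb B$ into a concentric ball of smaller radius has a unique fixed point, to which its iterates converge. So for $|t|+\norm E<1$, the equation $\Theta=tF(\Theta)+E$ has a unique solution $\Theta(t,E)\in\mathbb B$. The iterates starting from $0$ are bounded and holomorphic in $(t,E)$, so their limit is holomorphic by Montel's theorem. Differentiating the equation in $E$ shows that $I-tF'(\Theta(t,E))$ is invertible.

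Put $t_i=1-2^{-i}$. We construct real matrices $\Theta_i\in\mathbb B$ whose residuals $E_i=\Theta_i-t_iF(\Theta_i)$ have norm at most $i\delta^2/m$, starting from $\Theta_0=0$.

Let $i<m$. The function $t\mapsto\Theta(t,E_i)$ equals $\Theta_i$ at $t_i$. It is holomorphic and bounded by $1$ on the disc $|t-t_i|<\frac34\,2^{-i}$. Let $\Theta_{i+1}$ be the value at $t_{i+1}$ of its Taylor polynomial of degree $q-1$. By Cauchy's estimates,
\[
\norm{\Theta_{i+1}-\Theta(t_{i+1},E_i)}\le3(2/3)^q\enspace.
\]
Choose $q=O(m)$ so that $3(2/3)^q(1+2/\delta)\le\delta^2/m$. Both matrices then have norm at most $1-\delta+2\delta^2\le1-\delta/2$. On that ball $F$ is $(2/\delta)$-Lipschitz, again by Cauchy's estimates. Hence $\norm{E_{i+1}-E_i}\le\delta^2/m$.

It remains to compute the Taylor coefficients $\Theta^{[j]}$. For $j\ge1$, the matrix $(I-t_iF'(\Theta_i))\Theta^{[j]}$ is the coefficient of $s^j$ in
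\[
(t_i+s)\,F\Big(\sum_{l<j}\Theta^{[l]}s^l\Big)\enspace.
\]
So each coefficient is real, and is obtained by arithmetic on truncated power series and one nonsingular linear system. Return $\Theta_m$.
\end{proof}

\paragraph{The automaton.}
Take $\Theta$ from Lemma~\ref{lem:fixed}, with $\delta$ the largest power of two such that $\zeta:=24\Lambda^{3/2}\sqrt\delta\le\xi/3$. Evaluate $F$ and $\Omega$ at $\Theta$, and put
\[
N=(I-\Theta^\top\Theta)^{1/2}\enspace,\qquad \hat N=\diag(N,\dots,N,1)\enspace,\qquad \tilde Y=(Y-Z\Theta)N^{-1}\enspace.
\]
Then $N^2\succeq(\delta/2)I$, $\norm{\tilde Y}\le2\sqrt{2/\delta}$, and $\norm{F-\Theta}\le2\delta$.

For $v\in\cV$, let $a=Y^\top v$ and $b=Z^\top v$. Expanding $\norm{\tilde Y^\top v-Na}^2\ge0$ gives
\begin{equation}\label{eq:dominate}
\norm{\tilde Y^\top v}^2\ge2a^\top(a-\Theta^\top b)-\norm{Na}^2
=\norm a^2-\norm b^2+\norm{\Theta a-b}^2\ge v^\top(I-W)v\enspace.
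\end{equation}

By \eqref{eq:intertwine},
\[
\tilde Y=[\mathbf A\tilde Y,\beta]\,\hat N\Omega N^{-1}+Z(F-\Theta)N^{-1}\enspace.
\]
The residual bound gives $\Theta^\top\Theta\preceq F^\top F+3\delta^2I$, and hence $I-F^\top F\preceq(1+6\delta)N^2$. By \eqref{eq:contract}, $\norm{\hat N\Omega N^{-1}}\le1+3\delta$. Divide this matrix by $1+3\delta$, and call its block rows $B_\sigma^\top\in\R^{K\times K}$, for $\sigma\in\Sigma$, and $\hat\beta^\top\in\R^{1\times K}$. Since $\norm{[\mathbf A\tilde Y,\beta]}\le\max\{1,\norm{\tilde Y}\}$ by \eqref{eq:phi}, we obtain
\begin{equation}\label{eq:stein}
\sum_\sigma B_\sigma B_\sigma^\top+\hat\beta\hat\beta^\top\preceq I\enspace,\qquad
\tilde Y=\sum_\sigma A_\sigma\tilde YB_\sigma^\top+\beta\hat\beta^\top+\Xi\enspace,\qquad
\norm\Xi\le12\sqrt\delta\enspace.
\end{equation}

Let $\cK$ consist of the functions $g_u(x)=u^\top B_x\hat\beta$, for $u\in\R^K$. Iterating the first inequality in \eqref{eq:stein} gives $\norm{g_u}\le\norm u$. So $\cK$ is a left-closed subspace of $\ltwo$ of dimension at most $K$. With $Y_0=\sum_xA_x\beta\hat\beta^\top B_x^\top$ we have $\ip{v}{g_u}=v^\top Y_0u$. Therefore the projection of $v$ on $\cK$ has norm at least $\norm{Y_0^\top v}$, and in particular $\norm{Y_0}\le1$.

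By \eqref{eq:Lambda}, $\Phi(G)\preceq(1-1/\Lambda)G$, so $\norm{\Phi^t(I)}\le\Lambda(1-1/\Lambda)^t$. Iterating the equation in \eqref{eq:stein} now gives
\[
\norm{\tilde Y-Y_0}=\Big\|\sum_{t\ge0}\sum_{|x|=t}A_x\Xi B_x^\top\Big\|
\le\norm\Xi\sum_{t\ge0}\norm{\Phi^t(I)}^{1/2}\le2\Lambda^{3/2}\norm\Xi\le\zeta\enspace.
\]
Together with \eqref{eq:dominate}, this yields
\[
\dist(v,\cK)^2\le\norm v^2-\norm{Y_0^\top v}^2\le\norm v^2-\norm{\tilde Y^\top v}^2+3\zeta\norm v^2\le v^\top Wv+\xi\norm v^2\enspace.
\]
Apart from Lemma~\ref{lem:fixed}, which is used with $m=O(\log(\Lambda/\xi))$, all steps are linear algebra on matrices of size $O(n|\Sigma|)$. This completes the proof. \qed

\end{document}
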